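\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Absolute Continuity of the Consensus Limit in\\
Randomized Gossip with Unreliable Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When messages are lost, randomized gossip converges to $\pi^Tx(0)$ for a random
probability vector $\pi$. We ask whether $\pi$ has a density on the simplex. For two
nodes and one-way updates this is the Bernoulli convolution problem. For strongly
connected networks with constant success probabilities we prove two results whose
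constants do not depend on the number of nodes. First, for one-way midpoint gossip,
let $\beta$ be the relative entropy of the update directions from a fair coin, and
let $\omega$ be the probability of an update outside the heaviest matching. Then $\pi$
has a density if $\beta<\omega/128$, and is singular if
$\beta>2\omega\log(ed/\omega)$, where $d$ is the maximum degree. Second, fix any step
size in $(0,1/2)$ and any loss model in which either message of a meeting can arrive
alone. Then $\pi$ has a density whenever the meeting matrix is doubly stochastic with
zero diagonal and sufficiently small entries. At step size $1/2$ the same holds if
and only if the two messages never both arrive. No arithmetic condition is imposed on
the step size, and it need not be small.
\end{abstract}

\section{Introduction}

A gossip algorithm computes an average by letting random pairs of neighbors move
their values toward each other \cite{boyd}. If only one of the two messages of a
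meeting arrives, the sum of the values changes. Shi, Johansson and Johansson
\cite{sjj} gave necessary and sufficient conditions for consensus under such losses.
They also showed that the dependence between the two messages affects the outcome:
perfectly dependent losses preserve the average, while independent losses typically
do not. The next question is what replaces the average. The limit is
$\xi=\pi^Tx(0)$, where the random vector $\pi$ records the influence of each node and
does not depend on $x(0)$. The object to understand is therefore the law of $\pi$.

Most work on this law concerns its first two moments. These were studied for
asymmetric gossip in \cite{fz}, for general random networks in \cite{tsj,ptj}, and for
asynchronous DeGroot dynamics in \cite{epp}. Frasca and Hendrickx \cite{fh} bounded the
mean square error when the average is preserved in expectation, and Gerencs\'er and
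Hendrickx \cite{gh} studied the limit of push-sum with losses. Preciado,
Tahbaz-Salehi and Jadbabaie \cite{ptj} list the distribution of the limit of an
asymmetric algorithm as an open problem.

Even the existence of a density is delicate. With two nodes, one-way updates and step
size $q$, the weight $\pi_1$ is a Bernoulli convolution with ratio $1-q$. For $q=1/2$
its binary digits are independent coin tosses, so any bias between the two directions
makes it singular. Without bias it has a density for almost every $q<1/2$ \cite{sol},
but is singular when $1/(1-q)$ is a Pisot number in $(1,2)$ \cite{erdos}. See
\cite{cfmz} for recent results on algebraic ratios. With $n$ nodes, the law of $\pi$
is a self-affine measure with overlaps in dimension $n-1$. The dimension of
self-affine measures is studied in \cite{hr,lpz}, and densities of projections of
planar ones in \cite{arw}. Explicit criteria for a density are known for self-similar
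measures with contraction ratios close to one \cite{lv,kk}. They do not apply to a
gossip update, which is not a similarity and may halve volume.

This paper gives conditions for a density that are uniform in the size of the
network. For one-way midpoint gossip, Theorem~\ref{thm1} shows that the bias of the
links competes with the amount of interaction between adjacent links. It gives an
explicit condition for a density and an explicit condition for singularity, and the
two thresholds differ by a logarithmic factor. For example, a $54{:}46$ bias makes the
two-node law singular, but leaves a density on every ring with at least three nodes.
Theorem~\ref{thm2} transfers the first condition to the time-varying independent model
of \cite{sjj}, when the two success probabilities have a fixed ratio.
Theorem~\ref{thm3} treats doubly stochastic networks of large degree on which either
message can arrive alone. There a density exists for every step size below $1/2$,
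including the Pisot values, with a degree requirement that depends only on the step
size and the loss model.

The proofs use the square root of a regularized density. An entropy inequality forces
this function to correlate with its images under the updates. If $\pi$ is singular,
the function oscillates rapidly in the coordinates of \emph{every} three nodes, and
the direction of oscillation cannot be compatible with two adjacent links at once.
This reduction to three nodes removes the dependence on $n$. The use of Fourier mass
on a projective line comes from proofs of relative property (T) \cite{burger,shalom}.
Related uses of transversal directions appear in \cite{tsujii,hr,dd}. To record
oscillations we adapt the defect measures of Tartar \cite{tartar} and G\'erard
\cite{gerard}.

Section 2 collects background facts and Section 3 defines the model. Section 4 treats
one-way midpoint gossip and Section 5 treats networks of large degree. Section 6
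concludes.

\section{Preliminaries}

\subsection{Measures on the Simplex}

Let $H=\{y\in\R^n:\one^Ty=1\}$, $H_0=\{y\in\R^n:\one^Ty=0\}$ and
$\Delta=\{y\in H:y\ge0\}$. Lebesgue measure on $H$ is normalized so that $\Delta$ has
volume one. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value.
For a function it is the $L^2$ norm. The image of a measure $\eta$ under a map $S$ is
written $S\eta$, and we use the same notation for densities.

Let $V\subseteq H_0$ be a linear subspace. A finite measure $\eta$ on $H$ is
\emph{$V$-continuous} if $\|\eta(\cdot-v)-\eta\|\to0$ as $v\to0$ in $V$. Convolution
with a nondegenerate Gaussian on $V$ produces such a measure. A measure that is $V$-
and $V'$-continuous is $(V+V')$-continuous, and $H_0$-continuity is absolute
continuity.

The $V$-continuous measures form a norm-closed linear space. This space contains every
measure absolutely continuous with respect to one of its positive members, as one sees
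by approximating the density by continuous functions of compact support. Hence each
positive $\eta$ splits uniquely into a $V$-continuous part $\eta_V$ and a part singular
to all $V$-continuous measures. The map $\eta\mapsto\eta_V$ is additive and positively
homogeneous.

\subsection{Relative Entropy}

Logarithms are natural, and $h(p)=-p\log p-(1-p)\log(1-p)$. For probability densities,
$\KL(f'\|f)=\int f'\log(f'/f)$. Jensen's inequality gives
\begin{equation}\label{jensen}
\KL(f'\|f)\ge-2\log\int\sqrt{f'f}.
\end{equation}
For a bounded continuous $g$, put $J(g;f',f)=\int gf'-\int e^gf+1$. Integrating the
inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
\begin{equation}\label{dv}
\big\|\sqrt{f'}-e^{g/2}\sqrt f\big\|^2\le\KL(f'\|f)-J(g;f',f).
\end{equation}
The Donsker--Varadhan formula states that $\sup_gJ(g;f',f)=\KL(f'\|f)$.

\section{Problem Definition}

We use the model of \cite{sjj}, with a general step size.

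\subsection{Node Pair Selection Process}

There are $n\ge2$ nodes and a stochastic matrix $A=[a_{ij}]$. In each time slot,
independently, the ordered pair $(i,j)$ is selected with probability $a_{ij}/n$.
Nothing happens if $i=j$.

\medskip\noindent{\bf A1.} {\em (Strong Connectivity)} The matrix $A$ is irreducible.

\subsection{Node Communication Process}

The selected nodes send their values to each other. Fix a step size $q\in(0,1/2]$. If
$i$ receives $x_j$, it replaces $x_i$ by $(1-q)x_i+qx_j$, and symmetrically for $j$.
The algorithm of \cite{sjj} has $q=1/2$.

Deliveries are independent across slots and independent of the selection process. The
two deliveries within a slot may be dependent. Except in Theorem~\ref{thm2}, their
joint law is constant in time, and some message arrives with positive probability.
Given that some message arrives, let $p_+$, $p_-$ and $p_0$ be the probabilities that
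only $i$ receives, that only $j$ receives, and that both receive. All three are
positive for independent links with success probabilities in $(0,1)$.

\medskip\noindent{\bf A2.} {\em (Nondegenerate Communication)} We have $p_0<1$, and
$p_0=0$ if $q=1/2$.

\subsection{Problem}

Discard the slots with no update. The $k$th update is then $x\mapsto S_k^Tx$, where
$S_1,S_2,\dots$ are independent with a common law $\nu$ on the matrices
\[
S_{ij}=I-q(e_i-e_j)e_i^T,\qquad S^0_{ij}=I-q(e_i-e_j)(e_i-e_j)^T,\qquad i\ne j.
\]
Here $S_{ij}$ means that $i$ alone moves toward $j$. It has probability
\begin{equation}\label{rates}
r_{ij}=\frac{p_+a_{ij}+p_-a_{ji}}{n-\tr A}.
\end{equation}
These matrices map $\Delta$ into itself and multiply volume on $H$ by
$\det S_{ij}=1-q$ and $\det S^0_{ij}=1-2q$. Under A1 and A2, every matrix in the
support of $\nu$ is invertible, and the arcs with $r_{ij}>0$ form a strongly connected
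digraph.

All the matrices have positive diagonals. So under A1 some finite word in the support
of $\nu$ has an entrywise positive product. This word occurs infinitely often, and each
occurrence contracts $\max_ix_i-\min_ix_i$ by a fixed factor. Therefore
\begin{equation}\label{limit}
S_1S_2\cdots S_N\to\pi\one^T\quad\text{a.s.}
\end{equation}
for a random $\pi\in\Delta$, and all nodes converge to $\xi=\pi^Tx(0)$. For each $N$ we
have $\pi=S_1\cdots S_N\pi'$, with $\pi'$ a copy of $\pi$ independent of
$S_1,\dots,S_N$. In particular all entries of $\pi$ are positive a.s. By
\eqref{limit}, the law $\mu$ of $\pi$ is the unique probability measure on $\Delta$
satisfying
\[
\mu=\mathcal P\mu,\qquad\text{where }\mathcal P\eta=\sum_S\nu(S)\,S\eta .
\]

The problem is to decide whether $\mu$ is absolutely continuous. If it is, then $\xi$
has a density for every nonconstant $x(0)$. In particular, $\xi$ then equals the
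initial average with probability zero, whatever the parity of $n$.

\begin{remark}\label{remA2}
A2 is necessary for a density. If $p_0=1$, then $\pi=\one/n$. If $q=1/2$, a single
two-way exchange puts $\pi$ in the range of one of countably many singular matrices,
and these ranges meet $H$ in a null set.
\end{remark}

\section{The Limit Law under One-Way Communication}

We first consider the midpoint rule with one-way updates.

\medskip\noindent{\bf A3.} {\em (One-Way Midpoint Gossip)} We have $q=1/2$ and $p_0=0$.
\medskip

Put $c_{ij}=r_{ij}+r_{ji}$, and call $e=\{i,j\}$ an edge of weight $c_e=c_{ij}$ if
$c_{ij}>0$. The weights sum to one. Let $d$ be the largest number of edges at a node.
Define the \emph{bias} and the \emph{coupling} of the network by
\[
\beta=\sum_{e=\{i,j\}}c_e\Big(\log2-h\Big(\frac{r_{ij}}{c_{ij}}\Big)\Big),\qquad
\omega=1-\max_{\mathcal M}\sum_{e\in\mathcal M}c_e ,
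\]
where $\mathcal M$ ranges over matchings, that is, sets of pairwise disjoint edges.

\begin{thm}\label{thm1}
Suppose A1 and A3 hold. Then $\mu$ is either absolutely continuous or singular.
\begin{itemize}
\item[(i)] If $\beta<\omega/128$, then $\mu$ is absolutely continuous.
\item[(ii)] If $\beta>2\omega\log(ed/\omega)$, then $\mu$ is singular. The right-hand
side is read as $0$ when $\omega=0$.
\end{itemize}
\end{thm}

The next result concerns time-varying independent communication. In slot $k$, node $i$
of the selected pair $(i,j)$ receives with probability $P_k^+$, and independently node
$j$ receives with probability $P_k^-$. For $n\ge3$, $q=1/2$ and irreducible $A$,
consensus holds a.s.\ if and only if $\sum_k(P_k^++P_k^-)=\infty$
\cite[Theorem~4]{sjj}. A second series decides whether the limit has an absolutely
continuous part.

\begin{thm}\label{thm2}
Suppose A1 holds, $q=1/2$, and communication is independent with $P_k^\pm=p_\pm P_k$,
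where $p_++p_-=1$ and $\sum_kP_k=\infty$. Suppose the probabilities \eqref{rates}
satisfy $\beta<\omega/128$. Then the absolutely continuous part of the law of $\pi$ has
mass exactly
\[
\prod_{k\ge0}\Big(1-\Big(1-\frac{\tr A}{n}\Big)P_k^+P_k^-\Big).
\]
\end{thm}

\begin{remark}
For $q=1/2$, the images $S_{ij}\Delta$ and $S_{ji}\Delta$ are the two halves
$\{y_i\le y_j\}$ and $\{y_i\ge y_j\}$ of $\Delta$. So the case $\beta=0$ is elementary,
and $\mu$ is then uniform. The content of Theorem~\ref{thm1}(i) is that a density
survives a bias that does not shrink with $n$. For $n=2$ we have $\omega=0$, and no bias
is tolerated.
\end{remark}

\begin{remark}
On a ring with $n\ge3$, take $p_+=1$, $a_{i,i+1}=p$ and $a_{i,i-1}=1-p$. Then
$\omega\ge1/2$ and $\beta=\log2-h(p)$, so (i) applies for $0.46\le p\le0.54$. Since
$\beta\le\log2$, part (ii) concerns networks with small $\omega$. For instance, on an
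even ring in which every second edge is $19$ times less likely than its neighbors,
both phases occur as the bias varies.
\end{remark}

\subsection{Key Lemmas}

This subsection assumes only A1 and A2, and is used again in Section 5. The first lemma
says that $\mu$ cannot be partly smooth. Its proof follows Furstenberg's maximum
principle for subspaces.

\begin{lem}\label{lem:pure}
Either $\mu$ is absolutely continuous, or $\mu_V=0$ for every nonzero subspace
$V\subseteq H_0$. In the second case $\mu$ is singular.
\end{lem}

\begin{proof}
Let $k$ be the largest dimension of a subspace with $\mu_V\ne0$, and suppose $k\ge1$. If
$V\ne V'$ have dimension $k$, the minimum of $\mu_V$ and $\mu_{V'}$ is
$(V+V')$-continuous and dominated by $\mu$, so it vanishes. The masses $\|\mu_V\|$ over
all $k$-dimensional $V$ therefore sum to at most one. Their maximum is attained on a
finite nonempty family $\mathcal F$.

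Stationarity gives $\|\mu_V\|=\sum_S\nu(S)\|\mu_{S^{-1}V}\|$. Hence each $S$ in the
support of $\nu$ permutes $\mathcal F$. Fix $V\in\mathcal F$ and an arc with
$r_{ij}>0$. Some power
\[
S_{ij}^N=I-\big(1-(1-q)^N\big)(e_i-e_j)e_i^T,\qquad N\ge1,
\]
preserves $V$. So if $V$ contains a vector with nonzero $i$th entry, it contains
$e_i-e_j$, whose $j$th entry is nonzero. Strong connectivity now gives $V=H_0$. The
absolutely continuous part of $\mu$ is thus nonzero. It is fixed by $\mathcal P$, so by
uniqueness it equals $\mu$.
\end{proof}

For $l\ge2$ put $\delta=1/l$ and
\[
f_l=\delta\sum_{N\ge0}(1-\delta)^N\mathcal P^N1_\Delta,\qquad u_l=\sqrt{f_l}.
\]
By \eqref{limit}, the probability densities $f_l$ converge weakly to $\mu$.

\begin{lem}\label{lem:ent}
Let $\chi=-\sum_S\nu(S)\log\det S$. Then $\sum_S\nu(S)\KL(Sf_l\|f_l)\le\chi$.
\end{lem}

\begin{proof}
Write $f=f_l$. We have $f\ge\delta$ on $\Delta$ and $\mathcal P^N1_\Delta\le C^N$, so
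convexity gives $0\le\int f\log f<\infty$. Also
$\mathcal Pf=(f-\delta)/(1-\delta)$ on $\Delta$. A change of variables gives
\[
\sum_S\nu(S)\KL(Sf\|f)=\chi+\int_\Delta f\log f-\int_\Delta(\mathcal Pf)\log f
=\chi-\frac{\delta}{1-\delta}\int_\Delta(f-1)\log f .
\]
The last integrand is nonnegative.
\end{proof}

A \emph{wedge} is a triple of distinct nodes with a designated center. Label its nodes
$1,2,3$, with center $2$. The plane waves on $H$ are $y\mapsto e^{\mathrm ix^Ty}$, with
frequency $x\in\R^n/\R\one$. Put
\[
|x|_*=|x_1-x_2|+|x_3-x_2|,\qquad
t(x)=\frac{x_3-x_2}{x_1-x_2}\in\PP=\R\cup\{\infty\}.
\]
Call a sequence $v=(v_l)$ of real functions \emph{oscillating} if it is supported in
$\Delta$, bounded in $L^2(H)$, and $\int_{|x|_*\le R}|\hat v_l|^2\to0$ for every $R$.

\begin{lem}\label{lem:osc}
If $\mu$ is singular, then $u=(u_l)$ is oscillating for every wedge.
\end{lem}

\begin{proof}
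Let $\gamma$ be the standard Gaussian on the plane spanned by $e_1-e_2$ and $e_3-e_2$.
Its Fourier transform is positive and is bounded below on $\{|x|_*\le R\}$. So it
suffices to show that $\langle u_l,u_l*\gamma\rangle\to0$.

By Lemma~\ref{lem:pure}, $\mu\perp\mu*\gamma$. Given $\epsilon>0$, choose a continuous
$\zeta:H\to[0,1]$ with $\int(1-\zeta)\,d\mu<\epsilon$ and
$\int\zeta\,d(\mu*\gamma)<\epsilon$. Two applications of Cauchy--Schwarz give
\[
\langle u_l,u_l*\gamma\rangle\le\int\sqrt{f_l\,(f_l*\gamma)}
\le\Big(\int(1-\zeta)f_l\Big)^{1/2}+\Big(\int\zeta\,(f_l*\gamma)\Big)^{1/2}.
\]
The right-hand side is eventually below $2\sqrt\epsilon$.
\end{proof}

The unitary operator $R_Sv=(\det S)^{-1/2}\,v\circ S^{-1}$ satisfies
$R_Su_l=\sqrt{Sf_l}$. It sends the frequency $x$ to $(S^T)^{-1}x$. For the four
\emph{wedge matrices} $S_{12},S_{21},S_{32},S_{23}$, this induces an invertible linear
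map of $(x_1-x_2,\,x_3-x_2)$, and hence a map of $\PP$. Direct computation gives
\begin{equation}\label{action}
S_{12}:t\mapsto(1-q)t,\qquad S_{21}:t\mapsto(1-q)t+q .
\end{equation}
The matrices $S_{32}$ and $S_{23}$ act by the same formulas on $1/t$. Each wedge matrix
thus acts on $\Delta\times\PP$.

From now on, limits in $l$ are taken along a fixed free ultrafilter, so that every
bounded sequence has a limit. The next lemma is the construction of
\cite{tartar,gerard}, carried out in two of the frequency variables.

\begin{lem}\label{lem:defect}
Oscillating sequences form a vector space, stable under multiplication by
$\zeta\in C(\Delta)$ and under $R_S$ for wedge matrices $S$. Each oscillating $v$ has a
positive measure $M[v]$ on $\Delta\times\PP$ with the following properties.
\begin{itemize}
\item[(a)] The first marginal of $M[v]$ is the weak limit of $v_l^2$.
\item[(b)] $M[\zeta v]=\zeta^2M[v]$ and $M[R_Sv]=S\,M[v]$.
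\item[(c)] $\|M[v]-M[v']\|\le\lim\|v_l-v_l'\|\,\|v_l+v_l'\|$.
\item[(d)] If $M[v]\perp M[v']$, then $M[v+v']=M[v]+M[v']$.
\end{itemize}
\end{lem}

\begin{proof}
For $b\in C(\PP)$ let $\Op(b)$ be the Fourier multiplier $b(t(x))$. We claim that for
$\zeta\in C_c(H)$ the sequence $\zeta v$ is oscillating and
\begin{equation}\label{comm}
\|\Op(b)(\zeta v_l)-\zeta\,\Op(b)v_l\|\to0 .
\end{equation}
Multiplication by a plane wave of frequency $k$ translates $\hat v_l$ by $k$, which
preserves the escape of Fourier mass. Moreover $b(t(x+k))-b(t(x))\to0$ as
$|x|_*\to\infty$, which gives \eqref{comm} for a plane wave. Fourier inversion and
dominated convergence prove the claim for $\zeta\in C_c^\infty(H)$, and uniform
approximation proves it in general. Stability under $R_S$ holds because
$|(S^T)^{-1}x|_*$ is comparable to $|x|_*$.

Consider the bilinear form $(\zeta,b)\mapsto\lim\langle\Op(b)v_l,\zeta v_l\rangle$ on
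$C(\Delta)\times C(\PP)$. For $\zeta,b\ge0$, \eqref{comm} shows that it equals
$\lim\langle\Op(b)(\sqrt\zeta v_l),\sqrt\zeta v_l\rangle\ge0$. A positive bilinear form
on the continuous functions of two compact metric spaces is integration against a
unique positive measure on their product. This defines $M[v]$. Taking $b=1$ gives (a).
Property (b) follows from \eqref{comm} and a change of variables.

The map $v\mapsto M[v]$ is quadratic. Let $M[v,v']$ be its polarization. For each Borel
set $E$ the form $M[v,v'](E)$ is positive semidefinite, so
\[
|M[v,v'](E)|\le\big(M[v](E)\,M[v'](E)\big)^{1/2}.
\]
This gives (d). Summing over a partition gives $\|M[v,v']\|\le\lim\|v_l\|\,\|v'_l\|$.
Since $M[v]-M[v']=M[v-v',v+v']$, we obtain (c).
\end{proof}

The last lemma shows that two adjacent edges cannot both nearly preserve a law on
$\PP$.

\begin{lem}\label{lem:gap}
Let $q=1/2$. Every probability measure $m$ on $\PP$ satisfies
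\[
\Big\|m-\frac{S_{12}m+S_{21}m}{2}\Big\|+\Big\|m-\frac{S_{32}m+S_{23}m}{2}\Big\|
\ge\frac12 .
\]
\end{lem}

\begin{proof}
Let $g=0$ on $(0,\frac12)$, $g=-1$ on $(\frac12,1)$, and $g=1$ on $\PP\setminus[0,1]$.
At the three jumps, let $g$ be the mean of its one-sided limits. The function
$G(t)=g(t)-\frac12g(\frac t2)-\frac12g(\frac{t+1}2)$ takes these values:
\[
\begin{array}{c|cccccc}
t&(-\infty,-1)&(-1,0)&(0,\frac12)&(\frac12,1)&(1,2)&(2,\infty)\\[2pt]\hline
G(t)&0&1/2&1/2&-1/2&1&0
\end{array}
\]
Hence $G(t)+G(1/t)=\frac12$ on these intervals. The identity extends to their
endpoints, because every term is the mean of its one-sided limits on the circle $\PP$.
Integrate it against $m$ and use \eqref{action} and $|g|\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

The dichotomy is Lemma~\ref{lem:pure}.

\medskip\noindent(Absolute continuity.) Suppose $\mu$ is singular. We show that
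$\beta\ge\omega/128$. For an edge $e=\{i,j\}$ put
\[
u_l^e=\frac{R_{S_{ij}}u_l+R_{S_{ji}}u_l}{\sqrt2},\qquad
\eta_e=\lim\langle u_l,u_l^e\rangle .
\]
The two summands live on different halves of $\Delta$. So $\|u_l^e\|=1$ and
$0\le\eta_e\le1$.

Let $\theta_{ij}=\langle u_l,R_{S_{ij}}u_l\rangle>0$. Lemma~\ref{lem:ent} and
\eqref{jensen} give $\sum_{i\ne j}r_{ij}\log\theta_{ij}\ge-\frac12\log2$. On the other
hand, for $p=r_{ij}/c_{ij}$, concavity of the logarithm gives
\[
p\log\theta_{ij}+(1-p)\log\theta_{ji}\le\log(\theta_{ij}+\theta_{ji})-h(p)
=\log\langle u_l,u_l^e\rangle+\tfrac12\log2-h(p).
\]
Multiply by $c_e$ and sum over edges to get
$-\sum_ec_e\log\langle u_l,u_l^e\rangle\le\beta$. Since $-\log a\ge(1-a^2)/2$, we
conclude that
\begin{equation}\label{budget}
\sum_ec_e(1-\eta_e^2)\le2\beta .
\end{equation}

Now take two adjacent edges, labeled $e=\{1,2\}$ and $e'=\{2,3\}$. By
Lemma~\ref{lem:osc}, $M=M[u]$ is defined for this wedge, and its first marginal is
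$\mu$. The entries of $\pi$ are positive, so $S_{12}\mu$ is carried by $\{y_1<y_2\}$ and
$S_{21}\mu$ by $\{y_1>y_2\}$. Lemma~\ref{lem:defect}(b) and (d) therefore give
$M[u^e]=\frac12(S_{12}M+S_{21}M)$. By (c),
\[
\Big\|M-\frac{S_{12}M+S_{21}M}2\Big\|\le2\sqrt{1-\eta_e^2}.
\]
The same holds for $e'$. Projecting to $\PP$ and applying Lemma~\ref{lem:gap} yields
\[
\sqrt{1-\eta_e^2}+\sqrt{1-\eta_{e'}^2}\ge\frac14 .
\]
So the edges with $1-\eta_e^2<1/64$ form a matching. The remaining edges have total
weight at least $\omega$, and \eqref{budget} gives $\omega/64\le2\beta$.

\medskip\noindent(Singularity.) We count products, as in Garsia's entropy argument
\cite{garsia}. The \emph{record} of a word of updates consists of the ordered list of
partners of each node and the ordered list of directions used on each edge.

The record determines the product. Indeed, let two words have the same record, and let
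the first begin with an update on $\{i,j\}$. In the second word, the first update
involving $i$ or $j$ is that same update. It commutes with all earlier ones, since they
involve other nodes. Move it to the front and use induction.

Put $c_i=\sum_jc_{ij}$. Give a word the weight $Q$ obtained by multiplying, over its
letters $S_{ij}$, the factors
\[
\frac{r_{ij}}{c_{ij}}\cdot\frac{c_{ij}}{c_i}\cdot\frac{c_{ij}}{c_j}.
\]
This weight depends only on the record. Once the lengths of all lists are fixed, it is
a product probability on the lists. So the weights of all records of words of length
$N$ sum to at most $(N+1)^{n+n^2}$. For the random word $S_1,\dots,S_N$, the law of
large numbers gives
\[
-\frac1N\log Q\to\log2-\beta+\Theta,\qquad
\Theta=\sum_i\sum_{j\ne i}c_{ij}\log\frac{c_i}{c_{ij}} .
\]
The point $\pi$ lies in $S_1\cdots S_N\Delta$, which has volume $2^{-N}$. Hence, for
each $\epsilon>0$, with probability tending to one, $\pi$ lies in a deterministic set
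of volume at most $(N+1)^{n+n^2}e^{N(\Theta-\beta+\epsilon)}$. Thus $\mu$ is singular if
$\beta>\Theta$.

Finally, draw an ordered pair $(i,j)$ with probability $c_{ij}/2$. Then $\Theta/2$ is
the conditional entropy of $j$ given $i$. The pair belongs to a fixed heaviest matching
with probability $1-\omega$, and on that event $i$ determines $j$. Therefore
$\Theta/2\le h(\omega)+\omega\log d\le\omega\log(ed/\omega)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

The hypothesis forces $\omega>0$, so $n\ge3$ and $\pi$ exists. The product in the
theorem is the probability of the event $E$ that no two-way exchange ever occurs.
Outside $E$, the vector $\pi$ lies in a fixed null set by Remark~\ref{remA2}. It remains
to show that $\mathbf P(E\cap\{\pi\in Z\})=0$ for each null set $Z$. We may assume
$\mathbf P(E)>0$. Then $\sum_kP_k^+P_k^-<\infty$, and $P_k\le1$ for all large $k$.

For such $k$, consider a comparison process with the same selected pairs, in which only
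$i$ receives with probability $P_k^+$, only $j$ receives with probability $P_k^-$, and
otherwise nobody receives. Couple the two processes independently in each slot, so that
they differ in slot $k$ with probability at most $2P_k^+P_k^-$. By Borel--Cantelli they
agree from some slot on.

The comparison process has infinitely many updates, and they are independent with law
\eqref{rates}. By Theorem~\ref{thm1}, its weight vector $\tilde\pi_K$, computed from any
large deterministic slot $K$ onward, has a density. On $E$ we have
$\pi=B\tilde\pi_K$ for some $K$ and one of countably many invertible matrices $B$. Each
event $\{B\tilde\pi_K\in Z\}$ has probability zero. \hfill$\square$

\section{The Limit Law on Networks of Large Degree}

We now allow every step size in $(0,1/2]$, two-way exchanges and large bias. In return,
each node must spread its meetings over many neighbors.

\medskip\noindent{\bf A4.} {\em ($\alpha$-Diffuse Meetings)} The matrix $A$ is doubly
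stochastic, $a_{ii}=0$, and $a_{ij}\le\alpha$ for all $i,j$.

\begin{thm}\label{thm3}
Fix $q\in(0,1/2]$ and $(p_+,p_-,p_0)$ with $p_+,p_->0$, and suppose A2 holds. There is
$\alpha=\alpha(q,p_+,p_-)>0$ such that $\mu$ is absolutely continuous for every $n$ and
every $A$ satisfying A1 and A4.
\end{thm}

\begin{remark}
Take independent links with constant success probabilities in $(0,1)$, and uniform
neighbor selection on a connected regular graph. For each $q<1/2$, the weights have a
density once the degree exceeds a constant, regardless of the size or diameter of the
graph. For $q=1/2$ they never do, by Remark~\ref{remA2}.
\end{remark}

\begin{remark}
The constant $\alpha$ comes from a compactness argument and is not explicit.
\end{remark}

\subsection{Key Lemmas}

Write $S^+_{ij}=S_{ij}$ and $S^-_{ij}=S_{ji}$. Under A4, an update is $S^\sigma_{ij}$,
where $(i,j)$ has law $a_{ij}/n$ and $\sigma\in\{+,-,0\}$ independently has law
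$p_\sigma$. It acts on $(y_i,y_j)$ by
\[
B_+=\begin{pmatrix}1-q&0\\q&1\end{pmatrix},\quad
B_-=\begin{pmatrix}1&q\\0&1-q\end{pmatrix},\quad
B_0=\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix}.
\]
Sums over $\sigma$ omit terms with $p_\sigma=0$. Thus
$\chi=-\sum_\sigma p_\sigma\log\det B_\sigma$.

\subsubsection{The Law of a Few Weights}

Put $s=p_++p_-$. Let $(\Lambda,\Lambda')$ equal $(1-q,0)$, $(1,q)$ and $(1-q,q)$ with
probabilities $s/2$, $s/2$ and $p_0$. Then
\[
\E(\Lambda+\Lambda')=1,\qquad \E(\Lambda^2+\Lambda'^2)=1-\varrho,\qquad
\varrho=q(1-q)(s+2p_0)>0 .
\]
Consider the map that sends the law of $Y$ to the law of $\Lambda Y+\Lambda'Y'$, where
$Y'$ is a copy of $Y$, and $Y$, $Y'$, $(\Lambda,\Lambda')$ are independent. On laws on
$[0,\infty)$ with mean one and finite variance, it contracts the quadratic Wasserstein
distance by $\sqrt{1-\varrho}$; this is the argument of R\"osler \cite{rosler}. Let
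$\phi$ be its unique fixed point. The variance of $\phi$ is $\kappa=sq^2/\varrho>0$.

\begin{lem}\label{lem:phi}
The law $\phi$ has a density, which is positive a.e.\ on $(0,\infty)$, and
\[
\sum_\sigma p_\sigma\KL\big(B_\sigma\phi^{\otimes2}\,\big\|\,\phi^{\otimes2}\big)=\chi .
\]
\end{lem}

\begin{proof}
Let $\psi=|\hat\phi|$. The fixed point equation gives
\[
\psi(\tau)\le\tfrac s2\psi((1-q)\tau)+\tfrac s2\psi(\tau)\psi(q\tau)
+p_0\psi((1-q)\tau)\psi(q\tau).
\]
Bounding $\psi(q\tau)$ by one gives $\psi(\tau)\le\psi((1-q)\tau)$. Substituting this
back gives
\begin{equation}\label{decay}
\psi(\tau)\le\tfrac12\big(1+\psi(q\tau)\big)\,\psi((1-q)\tau).
\end{equation}
Since $\kappa>0$, we have $\psi<1$ on some interval $(0,\tau_0]$. The first inequality
then gives $\sup_{\tau\ge\tau_0}\psi<1$, and \eqref{decay} gives $\psi(\tau)\to0$. So
$\psi(\tau)\le\frac23\psi((1-q)\tau)$ for large $\tau$. As $1-q\ge\frac12$, it follows
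that $\psi(\tau)=O(\tau^{-\log_2(3/2)})$. The exponent exceeds $\frac12$, so $\phi$ has
an $L^2$ density. Together with the finite mean, this gives $\int\phi|\log\phi|<\infty$.

Let $O$ be the largest open set on which $\phi>0$ a.e. The density $\phi$ dominates
$s/2$ times the densities of $(1-q)Y$ and of $Y+qY'$, and the latter is continuous.
Hence $O\neq\emptyset$, $(1-q)O\subseteq O$ and $O+qO\subseteq O$. So
$(1+kq)(1-q)^mO\subseteq O$ for all integers $k,m\ge0$. These factors are dense in
$(0,\infty)$, and therefore $O=(0,\infty)$.

Finally, a change of variables gives
\[
\KL(B_\sigma\phi^{\otimes2}\|\phi^{\otimes2})=-\log\det B_\sigma+2\int\phi\log\phi
-\int(\phi_\sigma'+\phi_\sigma'')\log\phi ,
\]
where $\phi'_\sigma,\phi''_\sigma$ are the marginals of $B_\sigma\phi^{\otimes2}$. The
fixed point equation says that $\sum_\sigma p_\sigma(\phi'_\sigma+\phi''_\sigma)=2\phi$.
This shows that the integrals are finite and proves the identity.
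\end{proof}

\begin{lem}\label{lem:chaos}
Let $X=n\pi$. As $\alpha\to0$, the law of $(X_i,X_j,X_k)$ converges weakly to
$\phi^{\otimes3}$, uniformly over networks satisfying A1 and A4 and over distinct nodes
$i,j,k$.
\end{lem}

\begin{proof}
We first compute second moments, with a quadratic form of the type used in \cite{fh}.
Let $L=\sum_{i,j}\frac{a_{ij}}n(e_i-e_j)(e_i-e_j)^T$. We have
$S_{ij}\one=\one-q(e_i-e_j)$, $S^0_{ij}\one=\one$, and
\begin{align*}
S_{ij}S_{ij}^T&=I-q(1-q)(e_i-e_j)(e_i-e_j)^T-q(e_ie_i^T-e_je_j^T),\\
S^0_{ij}(S^0_{ij})^T&=I-2q(1-q)(e_i-e_j)(e_i-e_j)^T .
\end{align*}
Since $A$ is doubly stochastic, it follows that
$\E[S\one\one^TS^T]=\one\one^T+sq^2L$ and $\E[SS^T]=I-\varrho L$. So
$C=\one\one^T+\kappa I$ satisfies $\E[SCS^T]=C$. Iterating and using \eqref{limit} gives
$\E[\pi\pi^T]=C/(n^2+n\kappa)$. Hence
\begin{equation}\label{cov}
\E X=\one,\qquad \operatorname{Var}(x^TX)\le\kappa|x|^2\quad\text{for all }x\in\R^n .
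\end{equation}

Run the algorithm in continuous time, with each ordered pair meeting at the rate given
by its entry of $A$. Use the same updates for the three initial states $e_i,e_j,e_k$,
and call the resulting states $x^i(T),x^j(T),x^k(T)$. Then $X_i=x^i(T)^TX'$, and
likewise for $j$ and $k$, where $X'$ is a copy of $X$ independent of the updates up to
time $T$.

Call $i,j,k$ occupied at time zero, and let a node become occupied when it meets an
occupied node. Until two occupied nodes meet, each occupied node carries a value,
possibly zero, of just one of the three runs. Compare these values with three
independent branching processes. Each starts from one particle of weight one, and at
rate $2$ a particle of weight $w$ splits into two of weights $\Lambda w$ and
$\Lambda'w$. Every node is the first member of a meeting at rate one and the second
member at rate one. So with $K$ occupied nodes, the transition rates of the two systems
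differ by $O(\alpha K^2)$ in total. The number of particles is a Yule process, with
bounded second moment on $[0,T]$. The systems can therefore be coupled to agree up to
time $T$ outside an event of probability $C_T\alpha$.

Let $w_1,w_2,\dots$ be the weights in one branching process at time $T$, and let
$Z=\sum_mw_m$. Then $\E\sum_mw_m^2=e^{-2\varrho T}$. By \eqref{cov}, on the event of
agreement $X_i$ differs from the corresponding $Z$ by at most $\kappa e^{-2\varrho T}$
in mean square, and likewise for $X_j$ and $X_k$.

The fixed point equation makes $\prod_m\hat\phi(\tau w_m)$ a bounded martingale in $T$.
So $\sum_mw_mY_m$ has law $\phi$ when the $Y_m$ are independent with law $\phi$. This
sum differs from $Z$ by $\kappa e^{-2\varrho T}$ in mean square. The three copies of $Z$
are independent. Let $\alpha\to0$ and then $T\to\infty$.
\end{proof}

\subsubsection{Absence of Invariant Directions}

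The wedge matrices also act on $(0,\infty)^3$, through the coordinates of the wedge.
The following lemma takes the place of Lemma~\ref{lem:gap}.

\begin{lem}\label{lem:rigid}
There is no measurable family $(m_X)_{X\in(0,\infty)^3}$ of probability measures on
$\PP$ such that $m_{SX}=Sm_X$ for Lebesgue-a.e.\ $X$ and all four wedge matrices $S$.
\end{lem}

\begin{proof}
Suppose such a family exists. Fix typical values of $X_1+X_2$ and $X_3$, and index the
family by $z=X_1/(X_1+X_2)\in(0,1)$. The matrices $S_{12}$ and $S_{21}$ act on $z$ by
the same formulas \eqref{action} as on $t$. Both therefore multiply $t-z$ by $1-q$. Put
\[
F(z)=\int\frac{|t-z|}{1+|t-z|}\,dm_z(t),
\]
where the integrand is $1$ at $t=\infty$. Let $W$ be any product of $N$ of these two
matrices. By equivariance, the mean of $F$ over the interval $W[0,1]$ equals
\[
\int_0^1\!\!\int\frac{(1-q)^N|t-z|}{1+(1-q)^N|t-z|}\,dm_z(t)\,dz .
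\]
This depends only on $N$ and tends to $F_\infty=\int_0^1m_z(\{\infty\})\,dz$.

Since $q\le1/2$, the intervals $W[0,1]$ cover $[0,1]$ for each $N$. The Lebesgue
differentiation theorem gives $F=F_\infty$ a.e. Thus $\int_0^1F=F_\infty$, which forces
$m_z$ to be carried by $\{z,\infty\}$ for a.e.\ $z$.

Hence, for a.e.\ $X$, the measure $m_X$ is carried by $(0,1)\cup\{\infty\}$. The same
argument for $S_{32}$ and $S_{23}$, applied to $1/t$, shows that it is carried by
$(1,\infty)\cup\{0\}$. These two sets are disjoint.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

Suppose the theorem fails. By Lemma~\ref{lem:pure}, there is a sequence of networks
satisfying A1 and A4, with $\alpha\to0$, for each of which $\mu$ is singular. Below,
$C$ denotes constants depending only on $p_+$ and $p_-$.

Fix $\epsilon\in(0,1)$. By Lemma~\ref{lem:phi} and the Donsker--Varadhan formula, there
are bounded continuous functions $g_\sigma$ on $\R^2$ with
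\[
\sum_\sigma p_\sigma J\big(g_\sigma;B_\sigma\phi^{\otimes2},\phi^{\otimes2}\big)
\ge\chi-\epsilon .
\]
For a network in the sequence, put $g^\sigma_{ij}(y)=g_\sigma(ny_i,ny_j)$ and
\[
D_{ij}=\sum_\sigma p_\sigma\lim_l
\big\|R_{S^\sigma_{ij}}u_l-e^{g^\sigma_{ij}/2}u_l\big\|^2 .
\]
As $l\to\infty$,
\[
J(g^\sigma_{ij};S^\sigma_{ij}f_l,f_l)\to
\E g_\sigma\big(B_\sigma(X_i,X_j)^T\big)-\E e^{g_\sigma(X_i,X_j)}+1 .
\]
For small $\alpha$, Lemma~\ref{lem:chaos} puts this limit within $\epsilon$ of
$J(g_\sigma;B_\sigma\phi^{\otimes2},\phi^{\otimes2})$ for all $i\ne j$. So \eqref{dv}
and Lemma~\ref{lem:ent} give
\[
\sum_{i\ne j}\frac{a_{ij}}nD_{ij}\le\chi-(\chi-2\epsilon)=2\epsilon .
\]

Choose a uniform node and let it pick two neighbors independently according to $A$.
They are distinct with probability at least $1-\alpha\ge\frac12$. Hence some wedge,
labeled $1,2,3$ with center $2$, has $D_{21}+D_{23}\le8\epsilon$.

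By Lemma~\ref{lem:osc}, $M[u]$ is defined for this wedge. Let $M$ be its image under
$(y,t)\mapsto(ny_1,ny_2,ny_3,t)$. Since $p_+,p_->0$, all four wedge matrices appear in
$D_{21}+D_{23}$. Lemma~\ref{lem:defect}(b) and (c) give, for each of them,
\begin{equation}\label{approx}
\|SM-w_SM\|\le C\sqrt\epsilon .
\end{equation}
Here $w_S$ is $e^{g_+}$ or $e^{g_-}$, evaluated at the two relevant coordinates. It is
bounded and continuous, and does not depend on the network.

Let $\alpha\to0$ along the sequence. By Lemma~\ref{lem:chaos}, the first marginals of
the measures $M$ converge to $\Phi=\phi^{\otimes3}$. Since $\PP$ is compact, a
subsequence converges weakly to a probability measure $M_\epsilon$ with first marginal
$\Phi$. It satisfies \eqref{approx}, by lower semicontinuity of the norm.

Let $\rho_S=d(S\Phi)/d\Phi$, which exists by Lemma~\ref{lem:phi}. Projecting
\eqref{approx} to the first marginal gives
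$\|\rho_S-w_S\|_{L^1(\Phi)}\le C\sqrt\epsilon$. Therefore
\[
\|SM_\epsilon-\rho_SM_\epsilon\|\le2C\sqrt\epsilon .
\]

Take a weak limit $M_0$ of $M_\epsilon$ along a sequence $\epsilon\to0$. All these
measures have first marginal $\Phi$. Approximating $\rho_S$ in $L^1(\Phi)$ by bounded
continuous functions shows that $\rho_SM_\epsilon\to\rho_SM_0$ weakly. Thus
$SM_0=\rho_SM_0$ for the four wedge matrices.

Disintegrate $M_0$ over $\Phi$ into measures $m_X$ on $\PP$. The last identity says that
$m_{SX}=Sm_X$ for $\Phi$-a.e.\ $X$. By Lemma~\ref{lem:phi}, $\Phi$ is equivalent to
Lebesgue measure on $(0,\infty)^3$. This contradicts Lemma~\ref{lem:rigid}.
\hfill$\square$

\section{Conclusions}

We studied whether the weights produced by unreliable gossip have a density. The table
summarizes the results for strongly connected networks with constant success
probabilities. None of the conditions involves the number of nodes.

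\begin{center}
\begin{tabular}{llll}
\hline
Step size & Communication & Network & Law of $\pi$\\ \hline
$q=1/2$ & $p_0=0$ & $\beta<\omega/128$ & has a density\\
$q=1/2$ & $p_0=0$ & $\beta>2\omega\log(ed/\omega)$ & singular\\
$q=1/2$ & $p_0=0$, $p_\pm>0$ & A4 with small $\alpha$ & has a density\\
$q=1/2$ & $p_0>0$ & any & singular\\
$0<q<1/2$ & $p_\pm>0$ & A4 with small $\alpha$ & has a density\\ \hline
\end{tabular}
\end{center}

On a single link, singularity can come from bias or from the arithmetic of the step
size. The results show that enough interaction between adjacent links overcomes both.
They do not locate the exact threshold between the two conditions of
Theorem~\ref{thm1}, and they give no regularity of the density. They also do not decide
whether the scalar limit $\xi$ has a density when $\pi$ is singular.

\end{document}
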